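# Reducing Multiclass to Binary: Short Proofs for Loss-based Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the theorems of Allwein, Schapire and Singer (2000) on output coding with loss-based decoding. Their main theorem bounds the multiclass training error by the average binary loss. We obtain it by summing one scalar inequality over the columns of the code. Their most difficult theorem bounds the generalization error of boosting, uniformly over a scale parameter. For this theorem we give a different argument, in which the discretization of the scale is replaced by the observation that a monotone vector of bounded integers can take only a few values. The argument uses no derivatives, covering numbers or earlier margin bounds. All of the theorems are proved at full strength.

## 1. Introduction

A learning problem with many classes is often solved by training several binary classifiers and combining their outputs. Dietterich and Bakiri (1995) organized such reductions around an error-correcting code, with one codeword for each class. Allwein, Schapire and Singer (2000) allowed the codewords to contain zeros, and proposed predicting the class whose codeword incurs the least total loss. They analyzed both the training error and the generalization error of this rule. In this paper, we simplify both analyses. The definitions we need are collected in Section 2.

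The result that Allwein et al. call their main theorem is the bound on training error, which extends work of Schapire and Singer (1999) and of Guruswami and Sahai (1999). Klautau, Jevtić and Orlitsky (2003) later improved bounds of this kind for nearest-neighbor decoders. The original proof sorts the columns of the code into three sets, cancels one set, and estimates the sums over the other two separately. In Section 3, we show that the sorting and the cancellation are unnecessary. We retain the idea of averaging the losses of two labels, so this proof is a shortening of theirs rather than a new method.

The larger simplification concerns the generalization error of boosting. For two classes, a margin bound was proved by Schapire, Freund, Bartlett and Lee (1998), and sharper ones are now known (Koltchinskii & Panchenko, 2002; Høgsgaard, 2026). The binary margin is linear in the combined hypothesis. The margin for loss-based decoding is nonlinear, and it depends on an unbounded scale $\eta$ that is chosen from the data. Allwein et al. handle this by approximating every $\eta$ from a finite grid, using entropy estimates for derivatives and a separate limiting argument for small $\eta$. They then construct a "sloppy cover" and invoke a margin bound for covering numbers. As we recall it, the treatment in the exercises of Schapire and Freund (2012, Chapter 10) also uses a grid, and we know of no earlier proof that avoids one.

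In Section 4, we prove the same bound without approximating $\eta$. The margin is a difference of two bounded monotone functions of $\eta$. Once these are rounded, varying $\eta$ produces few patterns on any sample, so the classical Vapnik–Chervonenkis inequality for sets applies. We close that section with a short proof of the accompanying bound on the training margins of AdaBoost.

## 2. Output Codes and Margin-based Losses

Let $\mathcal X$ be a domain, $\mathcal Y$ a set of $k\ge2$ labels, and $S=((x_1,y_1),\dots,(x_m,y_m))$ a training set. A *coding matrix* $\mathbf M\in\{-1,0,+1\}^{k\times\ell}$ has a row for each label and a column for each binary problem. Its minimum distance is

$$\rho=\min_{r\ne y}\ \sum_{s=1}^{\ell}\frac{1-M(y,s)M(r,s)}{2}.$$

Bounds with $\rho$ in the denominator are regarded as vacuous when $\rho=0$.

A *loss* is a function $L:\mathbb R\to[0,\infty)$. Given hypotheses $f_1,\dots,f_\ell:\mathcal X\to\mathbb R$, the total loss of label $r$ at $x$ is

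$$d_L(r,x)=\sum_{s=1}^{\ell}L\big(M(r,s)f_s(x)\big).$$

*Loss-based decoding* outputs a label minimizing $d_L(r,x)$, with ties broken arbitrarily. The *average binary loss* is

$$\varepsilon=\frac1{m\ell}\sum_{i=1}^m d_L(y_i,x_i).$$

We write $\Pr_S$ for the fraction of training examples with a given property, and $[\![\pi]\!]$ for the indicator of a statement $\pi$.

## 3. Analysis of the Training Error

In this section, we prove the main theorem. The loss need not be convex, monotone or continuous, and the code may contain zeros.

**Theorem 1** (Allwein et al., 2000, Theorem 1) *Suppose that $L(z)+L(-z)\ge 2L(0)>0$ for all $z\in\mathbb R$. Then, for every coding matrix, training set and hypotheses $f_1,\dots,f_\ell$, loss-based decoding has training error at most*

$$\frac{\ell\varepsilon}{\rho L(0)}.$$

**Proof:** For $u,v\in\{-1,0,+1\}$ and $z\in\mathbb R$,

$$L(uz)+L(vz)\ge(1-uv)L(0).\tag{1}$$

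Indeed, for $uv=-1$ this is the hypothesis, for $uv=0$ one term on the left is $L(0)$, and for $uv=1$ the right side is zero. If $(x,y)$ is decoded as $r\neq y$, then summing Eq. (1) over the columns gives

$$d_L(y,x)\ \ge\ \frac{d_L(y,x)+d_L(r,x)}2\ \ge\ \rho L(0).$$

The nonnegative numbers $d_L(y_i,x_i)$ have mean $\ell\varepsilon$, so Markov's inequality completes the proof. ■

The proof shows where the distance $\rho$ comes from: its summand is the coefficient in Eq. (1), halved. Hamming decoding is included as the case $L(z)=(1-\operatorname{sign}(z))/2$.

## 4. Analysis of the Generalization Error of Boosting

We turn now to hypotheses built by voting and decoded with the exponential loss. Let $\mathcal H$ be a class of $\{-1,+1\}$-valued functions on $\mathcal X\times\{1,\dots,\ell\}$, and let $\mathrm{co}(\mathcal H)$ consist of their finite convex combinations. For $f\in\mathrm{co}(\mathcal H)$ and $\eta>0$, define the vote for label $y$ and the best competing vote by

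$$a_{f,\eta}(x,y)=-\frac1\eta\ln\left(\frac1\ell\sum_{s=1}^{\ell}e^{-\eta M(y,s)f(x,s)}\right),
\qquad
b_{f,\eta}(x,y)=\max_{r\ne y}a_{f,\eta}(x,r).$$

The *margin* of Allwein et al. is

$$\mathcal M_{f,\eta}=\tfrac12\,(a_{f,\eta}-b_{f,\eta}).$$

When the hypotheses $\eta f(\cdot,s)$ are decoded with $L(z)=e^{-z}$, every misclassified example has $\mathcal M_{f,\eta}\le0$.

We use three classical results, under the customary measurability assumptions.

- **Hoeffding's (1963) inequality.** An average of $N$ independent $\{-1,+1\}$-valued variables differs from its mean by more than $\gamma$ with probability at most $2e^{-N\gamma^2/2}$.
- **Sauer's (1972) lemma.** A class of VC-dimension $d\ge1$ has at most $(ep/d)^d$ restrictions to any $p\ge d$ points.
- **The inequality of Vapnik and Chervonenkis (1971)**, in the form given by Devroye, Györfi and Lugosi (1996, Theorem 12.5). Suppose a family of sets induces at most $\Pi$ membership patterns on any $m$ points, and $S$ consists of $m$ independent draws from $\mathcal D$. Then, except with probability at most $8\Pi e^{-mt^2/32}$, every set $B$ in the family has $|\Pr_{\mathcal D}[B]-\Pr_S[B]|\le t$.

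**Theorem 2** (Allwein et al., 2000, Theorem 3) *Let $\mathcal H$ have VC-dimension $d$, let $m\ge d\ge1$, and let $0<\delta<1$. Let $S$ consist of $m$ independent draws from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. With probability at least $1-\delta$, simultaneously for all $f\in\mathrm{co}(\mathcal H)$, $\eta>0$ and $\theta>0$,*

$$\Pr_{\mathcal D}[\mathcal M_{f,\eta}\le0]\ \le\ \Pr_S[\mathcal M_{f,\eta}\le\theta]+\frac{70}{\sqrt m}\left(\frac{d\ln^2(e\ell m/d)}{\theta^2}+\ln\frac1\delta\right)^{1/2}.$$

The original statement assumes $m\ge d\ell$, leaves the constant unspecified, and writes $\log(\ell m/d)$. The two logarithms agree up to a constant factor whenever $\ell m\ge2d$. This leaves only the case $\ell=1$, $m<2d$, where the original logarithm must be read, as usual, as bounded away from zero.

**Proof:** At each $(x,y)$, the votes $a_{f,\eta}$ and $b_{f,\eta}$ have two properties.

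(i) *They change by at most $\gamma$ if each $f(x,s)$ changes by at most $\gamma$.* For $a$, this holds because each exponential is multiplied by a factor in $[e^{-\eta\gamma},e^{\eta\gamma}]$.

(ii) *They are nonincreasing in $\eta$.* For $a$, this is the power mean inequality, since $e^{-a}$ is the mean of order $\eta$ of the numbers $e^{-M(y,s)f(x,s)}$.

Both properties are preserved by maxima, and so pass from $a$ to $b$. Comparing $f$ with the zero function in (i) shows that both votes lie in $[-1,1]$.

Put $\lambda=\ln(e\ell m/d)\ge1$. For each integer $n\ge1$, let $N=\lceil2n^2\lambda\rceil$, and let $\mathcal B_n$ be the family of sets

$$B_{g,\eta}=\big\{(x,y):\ \lfloor n\,a_{g,\eta}(x,y)\rfloor\le\lfloor n\,b_{g,\eta}(x,y)\rfloor+2\big\},$$

where $\eta>0$ is arbitrary and $g$ is an average of $N$ members of $\mathcal H$, repetitions allowed.

**Lemma 3** *On any $m$ examples, $\mathcal B_n$ induces at most $\Pi_n=(4mn+1)\,e^{dN\lambda}$ patterns.*

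**Proof:** By Sauer's lemma, $g$ has at most $e^{dN\lambda}$ restrictions to the $\ell m$ pairs $(x_i,s)$. Fix one. The pattern is determined by the $2m$ integers $\lfloor n\,a_{g,\eta}(x_i,y_i)\rfloor$ and $\lfloor n\,b_{g,\eta}(x_i,y_i)\rfloor$. By (ii), all of them are nonincreasing in $\eta$, so two values of $\eta$ that give the same sum give the same integers. The sum is an integer in $[-2mn,2mn]$. ■

We apply the Vapnik–Chervonenkis inequality to each $\mathcal B_n$ with failure probability $\delta/(2n^2)$. These probabilities sum to less than $\delta$. Hence, with probability at least $1-\delta$, for all $n$ and all $B\in\mathcal B_n$,

$$\Pr_{\mathcal D}[B]\le\Pr_S[B]+t_n,\qquad t_n=\sqrt{\frac{32}m\ln\frac{16n^2\Pi_n}{\delta}}.\tag{2}$$

Fix a sample for which this holds, and fix $f$, $\eta$ and $\theta$. Since margins never exceed $1$, we may assume $\theta\le1$. Take $n=\lceil3/\theta\rceil\le4/\theta$.

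Draw $N$ hypotheses independently according to the weights in $f$, and let $g$ be their average. For any fixed $(x,y)$, Hoeffding's inequality gives $|g(x,s)-f(x,s)|\le1/n$ for all $s$, except with probability at most $2\ell e^{-\lambda}\le d/m$. Outside this exceptional event, (i) shows that $n(a-b)$ changes by at most $2$ when $f$ is replaced by $g$. Rounding changes this difference by less than $1$. Therefore

$$\mathcal M_{f,\eta}(x,y)\le0\ \Longrightarrow\ (x,y)\in B_{g,\eta}\ \Longrightarrow\ \mathcal M_{f,\eta}(x,y)<\frac5{2n}\le\theta.$$

It follows that, for every $(x,y)$,

$$[\![\mathcal M_{f,\eta}(x,y)\le0]\!]-\frac dm\ \le\ \Pr_g\big[(x,y)\in B_{g,\eta}\big]\ \le\ [\![\mathcal M_{f,\eta}(x,y)\le\theta]\!]+\frac dm.$$

Averaging the first inequality over $\mathcal D$ and the second over $S$, and joining them by Eq. (2), we get

$$\Pr_{\mathcal D}[\mathcal M_{f,\eta}\le0]-\frac dm
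\ \le\ \mathrm E_g\Pr_{\mathcal D}[B_{g,\eta}]
\ \le\ \mathrm E_g\Pr_S[B_{g,\eta}]+t_n
\ \le\ \Pr_S[\mathcal M_{f,\eta}\le\theta]+\frac dm+t_n.$$

It remains to collect constants. Since $N\le3n^2\lambda$ and $\ln m\le(d-1)+\lambda\le d\lambda$,

$$\ln(16n^2\Pi_n)\le\ln(80n^3)+\ln m+dN\lambda\le5n^2+d\lambda+3dn^2\lambda^2\le9dn^2\lambda^2\le\frac{144\,d\lambda^2}{\theta^2}.$$

Writing $R=(d\lambda^2/\theta^2+\ln(1/\delta))/m$, we have $t_n\le\sqrt{32\cdot144\,R}\le68\sqrt R$. Also $2d/m\le2\sqrt{d/m}\le2\sqrt R$. Together these give the theorem. ■

The random average $g$ is the device of Schapire et al. (1998), and its use together with a count of patterns follows the binary analysis in Schapire and Freund (2012, Chapter 5). Properties (i) and (ii) of the vote $a$ also occur within the proof of Allwein et al., and counting the level crossings of monotone functions is familiar from proofs of the Glivenko–Cantelli theorem. Our contribution is Lemma 3, which shows that boundedness and monotonicity suffice to control $\eta$. No estimate is needed of how quickly the votes vary with $\eta$, or of their behavior as $\eta\to0$. Because the maximum over competing labels is taken before counting, the number of classes never enters.

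For completeness, we also prove that boosting makes the empirical term of Theorem 2 small. The algorithm AdaBoost.MO (Schapire & Singer, 1999) starts from $F_0=0$. On round $t$, it gives the pair $(i,s)$ a weight proportional to $e^{-M(y_i,s)F_{t-1}(x_i,s)}$. It receives a hypothesis $h_t\in\mathcal H$ that disagrees with the labels $M(y_i,s)$ on a fraction $\epsilon_t\in(0,1/2]$ of the weight, and sets

$$F_t=F_{t-1}+\alpha_th_t,\qquad \alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}.$$

After $T$ rounds, let $\eta=\sum_t\alpha_t$, assumed positive, and let $f=F_T/\eta$. The proof below follows the original outline, with the geometric mean taking the role that the arithmetic mean had in Theorem 1.

**Theorem 4** (Allwein et al., 2000, Theorem 6) *If $\mathbf M\in\{-1,+1\}^{k\times\ell}$, then for every $\theta\ge0$,*

$$\Pr_S[\mathcal M_{f,\eta}\le\theta]\le\frac\ell\rho\prod_{t=1}^T2\sqrt{\epsilon_t^{1-\theta}(1-\epsilon_t)^{1+\theta}}.$$

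**Proof:** Take $L(z)=e^{-z}$ and $f_s=F_T(\cdot,s)$. If $\mathcal M_{f,\eta}(x,y)\le\theta$, then $d_L(r,x)\le e^{2\eta\theta}d_L(y,x)$ for some $r\ne y$. By the Cauchy–Schwarz inequality,

$$e^{\eta\theta}d_L(y,x)\ge\sqrt{d_L(y,x)\,d_L(r,x)}\ge\sum_{s=1}^\ell e^{-(M(y,s)+M(r,s))f_s(x)/2}\ge\rho,$$

since each column in which the two rows differ contributes $1$. Markov's inequality now gives $\Pr_S[\mathcal M_{f,\eta}\le\theta]\le e^{\eta\theta}\ell\varepsilon/\rho$.

The average binary loss starts at $1$, and round $t$ multiplies it by $(1-\epsilon_t)e^{-\alpha_t}+\epsilon_te^{\alpha_t}=2\sqrt{\epsilon_t(1-\epsilon_t)}$. Substituting the product of these factors for $\varepsilon$, and using $e^{\eta\theta}=\prod_t((1-\epsilon_t)/\epsilon_t)^{\theta/2}$, proves the bound. ■

## References

Allwein, E. L., Schapire, R. E., & Singer, Y. (2000). Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, *1*, 113–141.

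Devroye, L., Györfi, L., & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Dietterich, T. G., & Bakiri, G. (1995). Solving multiclass learning problems via error-correcting output codes. *Journal of Artificial Intelligence Research*, *2*, 263–286.

Guruswami, V., & Sahai, A. (1999). Multiclass learning, boosting, and error-correcting codes. In *Proceedings of the Twelfth Annual Conference on Computational Learning Theory*, pp. 145–155.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Høgsgaard, M. M. (2026). Tight generalization bound for AdaBoost. arXiv:2607.26838.

Klautau, A., Jevtić, N., & Orlitsky, A. (2003). On nearest-neighbor error-correcting output codes with application to all-pairs multiclass support vector machines. *Journal of Machine Learning Research*, *4*, 1–15.

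Koltchinskii, V., & Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *The Annals of Statistics*, *30*(1), 1–50.

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*(1), 145–147.

Schapire, R. E., & Freund, Y. (2012). *Boosting: Foundations and Algorithms*. MIT Press.

Schapire, R. E., Freund, Y., Bartlett, P., & Lee, W. S. (1998). Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, *26*(5), 1651–1686.

Schapire, R. E., & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, *37*(3), 297–336.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, *16*(2), 264–280.
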